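# A Complexity Trichotomy for Games Between Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the finite-horizon zero-sum games in which each player privately controls a Markov decision process, payoffs are unobserved, and the two processes interact through a fixed finite channel that may send signals or end the game. Computing the value to within $2^{-k}$, with $k$ in unary, takes polynomial time if the channel's matrix has rank at most one. It is PSPACE-complete if the matrix splits into two or more rank-one blocks, and EXP-complete for every other channel.

We also show that a basic search game is EXP-complete, and hence provably intractable: a pursuer and an evader each choose one path in their own layered graph, and the pursuer wins if they meet. These lower bounds concern exact or high-precision values. For channels that never end the game and carry information in both directions, the division between PSPACE and EXP persists even for telling a winning probability above 0.9 from one below 0.1.

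## Introduction

Markov decision processes (MDPs) and zero-sum extensive-form games with perfect recall can both be solved by linear programs over flows. McMahan & Gordon (2007) combined these programs in their convex extensive-form games (CEFGs), motivated by multi-stage path planning against an adversary. Their reduction to a small bilinear-payoff convex game (CG) needs each transition probability to be a product of one factor per player. It also needs everything the players remember to fit in an explicit tree. Are these limits of the method or of the problem? Which interactions between two planners can be repeated at every step without losing tractability?

This paper answers the question for every finite interaction between two privately controlled MDPs. We describe the interaction by a nonnegative matrix $K$, indexed by what each player puts in and gets back. The complexity of computing the value to high precision depends only on the form of $K$ (Theorem 9):

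1. If $K$ has rank at most one, the game is a CG of polynomial size.
2. If $K$ consists of two or more rank-one blocks, the problem is PSPACE-complete. A noiseless signal is an example.
3. Otherwise the problem is EXP-complete. Examples include a noisy signal and capture of one player by the other.

Since P differs from EXP, the third lower bound rests on no conjecture. For channels that never stop play and let each player signal to the other, the last two cases hold at constant accuracy as well (Theorem 13).

The closest work on path planning is that of Černý et al. (2024). They solve games between two layered graphs in polynomial time when payoffs add along the paths, and prove NP-hardness when one interception decides the game. We raise this bound to EXP-completeness (Theorem 10). EXP-completeness was known for games whose payoffs or rules come from an arbitrary polynomial-time computation (Feigenbaum, Koller, & Shor 1995; Feige & Kilian 1997; Fortnow et al. 2008). In the search game, the payoff only records whether two paths meet. Rank-one blocks also mark the boundary in the theory of partition functions (Bulatov & Grohe 2005) and in secure two-party computation (Kilian 2000; Maji, Prabhakaran, & Rosulek 2012). Techniques from the latter subject appear in our constant-accuracy result.

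**Path planning with capture** Fix a sequence of vertex layers and two sets of edges between consecutive layers, one for an evader $x$ and one for a pursuer $y$. Each player picks a path from their own start vertex through all the layers, without seeing the other.

Suppose first that $x$ pays one unit per meeting. The expected payment is $\sum_v \xi(v)\zeta(v)$, where $\xi$ and $\zeta$ are the players' visitation probabilities. This is a CG over two flow polytopes, like the adversarial-cost MDPs of McMahan, Gordon, & Blum (2003).

In the *search game*, the first meeting ends play: $x$ receives 1 if the paths are vertex-disjoint and 0 otherwise. There are still no observations to remember, but the probability of continuing is no longer a product. This will be our running example, with remarks about it in brackets.

## Coupling Two MDPs

A *channel* has finite input sets $A,B$ and finite output sets $C,D$. When $x$ enters $a$ and $y$ enters $b$, it gives $c$ to $x$ and $d$ to $y$ with rational probability $W(c,d\mid a,b)$. These probabilities may sum to less than one, and with the remaining probability the game stops. The *kernel* of the channel is the matrix

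$$K\big((a,c),(b,d)\big)=W(c,d\mid a,b).$$

A *coupled game over $W$* gives each player an explicitly listed MDP with $H$ layers and a start state. Each state-action pair $e$ of $x$ has an input $a(e)$ and rational transition probabilities $P(u'\mid e,c)$, and similarly for $y$. A stage proceeds as follows:

1. The players simultaneously choose pairs $e,e'$ at their current states.
2. Player $x$ receives a rational payoff $r(e,e')$ from $y$.
3. The channel is used. Unless it stops the game, the MDPs then move independently, each according to its own output.

Players observe and remember their own states, actions and outputs. They see nothing else, including the payoffs. Player $x$ maximizes the expected total payoff.

[For the search game, devote one stage to each vertex $v$, layer by layer. A player enters 1 if located at $v$, and 0 otherwise. The channel has trivial outputs and stops play when both inputs are 1, so $K=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$. An extra final stage pays 1.]

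For fixed $W$, the problem $\mathrm{Value}(W)$ takes a coupled game and an integer $k$ in unary, and asks for the value to within $2^{-k}$. We call it complete for a class if it can be solved within the resources of that class, and every language in the class reduces in polynomial time to distinguishing two separated ranges of values. Throughout, "poly" denotes a polynomial in the input length.

## Theory of Channels

**Blocks** Join a row and a column of $K$ when their entry is positive. The *blocks* of $K$ are the submatrices given by the connected components that contain an edge. We call the channel

- *local* if $K$ has rank at most one;
- *public* if $K$ has at least two blocks, all of rank one;
- *nonproduct* if some block has rank at least two.

Every channel is of exactly one type. [The capture channel is nonproduct.]

**Lemma 1.** *The kernel of a nonproduct channel has a nonsingular $2\times2$ submatrix with at most one zero entry.*

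*Proof.* Take a block of rank at least two. If it is positive, any nonsingular $2\times2$ submatrix will do. Otherwise it has a nonadjacent row and column. The first four vertices on a shortest path between them give a submatrix with exactly one zero, which is nonsingular. □

**Scripts** A *script* for $x$ is a layered graph whose edges are labeled by rows $(a,c)$ of $K$. We read it as a deterministic MDP. On taking an edge, the player enters $a$. If the output is $c$, he moves along the edge. Otherwise he enters a dead state, and all later payoffs are zero. Scripts for $y$ are labeled by columns.

A living player has seen only the outputs written on his path, so a policy amounts to a distribution over paths. If two partial paths carry label strings $X,Y$, the probability that play continues through them with both players alive is

$$K(X,Y):=\prod_i K(X_i,Y_i).$$

The next lemma shows that a public channel can compare two bits. A nonproduct channel also lets $y$ secretly skip a comparison.

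**Lemma 2.** *If $W$ is public or nonproduct, there are label strings $X_0,X_1,Y_0,Y_1$ of length two and constants $\kappa>0$ and $0\le\lambda<1$ such that*

$$K(X_i,Y_i)=\kappa,\qquad K(X_i,Y_{1-i})=\kappa\lambda\qquad(i=0,1).$$

*If $W$ is public, we can take $\lambda=0$. If $W$ is nonproduct, there is also a string $Y_*$ with $K(X_0,Y_*)=K(X_1,Y_*)=\kappa_*>0$.*

*Proof.* In the public case, two blocks give a diagonal $2\times2$ submatrix with positive diagonal. In the nonproduct case, use Lemma 1. Order the columns so that column 0 is positive, and then the rows so that the determinant is positive.

In either case set $X_0=Y_0=01$ and $X_1=Y_1=10$. Then $\kappa=K_{00}K_{11}$ and $\kappa\lambda=K_{01}K_{10}$. In the nonproduct case, $Y_*=00$ gives $\kappa_*=K_{00}K_{10}$. □

Repeating each string $j$ times raises all three constants to the power $j$.

## From Coupled Games to CGs

In this section $W$ is local or public. We can then write $K=\sum_{o\in O}f_og_o^T$, where the nonnegative rational vectors $f_o$ have disjoint supports, as do the $g_o$. Define

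$$(F_o\xi)(u')=\sum_{e,c}\xi(e)\,f_o(a(e),c)\,P(u'\mid e,c),$$

and define $G_o$ in the same way for $y$.

A *flow* for $x$ has a nonnegative vector $\xi_w$ on the state-action pairs of stage $t$ for each $t\le H$ and each word $w\in O^{t-1}$. The vector for the empty word is a distribution over actions at the start state, and

$$\sum_{e\text{ at }u}\xi_{wo}(e)=(F_o\xi_w)(u).\tag{1}$$

Flows $\zeta$ for $y$ are analogous. The following is the sequence-weight argument of McMahan & Gordon (2007) in this setting.

**Lemma 3.** *The coupled game has the same value as the CG over flows with payoff*

$$\sum_w\sum_{e,e'}\xi_w(e)\,r(e,e')\,\zeta_w(e').\tag{2}$$

*Proof.* Fix a policy of $x$ and a word $w$. Weight each of his histories by the product of its action probabilities, its MDP transition probabilities, and the factors $f_{w_i}(a_i,c_i)$. Let $\xi_w(e)$ be the total weight of the histories ending in $e$. These vectors satisfy (1). Expanding each factor $K$ in the probability of a joint history shows that $(e,e')$ is played with probability $\sum_w\xi_w(e)\zeta_w(e')$. This gives (2).

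Conversely, since the $f_o$ have disjoint supports, $x$ can read $w$ from his own inputs and outputs. By induction on the stage, choosing actions in proportion to $\xi_w$ realizes any given flow. The same holds for $y$. □

[The capture kernel is also a sum of two nonnegative rank-one matrices. The converse fails for it because the players cannot both tell which term applies.]

**Lemma 4.** *If $W$ is local, the exact value can be computed in polynomial time. If $W$ is public, $\mathrm{Value}(W)$ can be solved in polynomial space.*

*Proof.* For a local channel we can take $|O|=1$. The CG then has polynomial size and is solved by linear programming (Koller, Megiddo, & von Stengel 1994).

For a public channel we use a recursion of the kind studied by Wiggers, Oliehoek, & Roijers (2016) and Kartik & Nayyar (2019). Let $V_t(p,q)$ be the value of the CG started at stage $t$ with nonnegative state weights $p,q$, and let $V_{H+1}=0$. We claim that

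$$V_t(p,q)=\max_\xi\min_\zeta\Big[\xi^Tr\zeta+\sum_oV_{t+1}(F_o\xi,G_o\zeta)\Big],\tag{3}$$

where $\xi$ and $\zeta$ divide $p$ and $q$ among the stage-$t$ actions.

To see this, write the left side as $\max_\xi\max_{\xi'}\min_\zeta\min_{\zeta'}$, with primes denoting the later flows. Fix $\xi$. The minimum over $\zeta'$ is continuous and concave in $\xi'$. It is continuous and convex in $\zeta$, because the constraints (1) are jointly linear. The minimax theorem therefore exchanges the two middle operators. The remaining inner game splits over $o$, proving (3).

Evaluate (3) recursively, trying at each state all action distributions whose probabilities are multiples of $2^{-j}$. The recursion has depth $H$. Its vectors have norm $2^{\mathrm{poly}}$ and bit length polynomial in $j$ and the input size.

By the argument of Lemma 3, $V_t(p,q)$ is a max-min over policies of $p^TMq$, where $M(u,v)$ is the expected remaining payoff from states $u,v$. Since $|M(u,v)|\le H\max|r|$, the function $V_t$ is $2^{\mathrm{poly}}$-Lipschitz on the relevant vectors. Each use of the grid thus costs at most $2^{\mathrm{poly}-j}$. Errors grow by at most a factor $|O|$ per level, so a polynomial $j$ suffices. □

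The matching lower bound uses quantified formulas, as does the classical one for partially observable MDPs (Papadimitriou & Tsitsiklis 1987).

**Lemma 5.** *If $W$ is public, $\mathrm{Value}(W)$ is PSPACE-hard, even for deterministic MDPs.*

*Proof.* Take a quantified CNF formula on $z_1,\dots,z_n$. The script of $x$ spells any assignment using $X_0,X_1$. For a policy of $x$, let $\mu(w)$ be the probability that his assignment begins with $w$. Player $y$ chooses one of two kinds of test, spelling bits with $Y_0,Y_1$.

- She picks a universal position $i$ and a bit $b$, and spells any prefix $w$ of length $i-1$. At the next stage, $x$ receives $\kappa^{-(i-1)}$ if he chooses $z_i=b$, and the negative of this otherwise. The expected payoff is $\mu(wb)-\mu(w\bar b)$.
- She picks a clause and spells any assignment $w$ that falsifies it. At an extra final stage, $x$ receives $-\kappa^{-n}$. The expected payoff is $-\mu(w)$.

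All other payoffs are zero. Her script need only remember $(i,b)$ or the clause, so it has polynomial size.

If the formula is true, $x$ draws the universal bits uniformly and answers with a winning strategy. Every test then pays zero.

Suppose it is false and $x$ guarantees $-\eta$, where $\eta\ge0$. Build an assignment by taking the more probable extension at existential positions and following a refuting strategy at universal ones. Each extension of a prefix $w$ has probability at least $(\mu(w)-\eta)/2$. We end at a falsifying assignment of probability at least $2^{-n}-\eta$. The second test bounds this probability by $\eta$, so the value is at most $-2^{-n-1}$. □

## From Exponential Time to Pattern Games

We now show how to make a distribution over short strings satisfy the flow constraints of an exponentially large MDP. Fix a language in EXP and an input to it. Distances between distributions are in the $\ell_1$ norm.

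**Balanced distributions** The first step is a space-bounded interactive proof in the style of Fortnow & Lund (1993) and Goldwasser, Kalai, & Rothblum (2008), with the degree reduction of Shen (1992). We need it as a statement about distributions.

**Lemma 6.** *In polynomial time one can construct circuits that recognize a set of strings, called legal moves, and compute maps* $\mathrm{cur}$, $\mathrm{next}$ *and* $\mathrm{rot}$ *on it, with the following properties.*

- *If the input is accepted, there is a random legal move $\sigma$ such that $\mathrm{cur}(\sigma)$ has the same law as $\mathrm{next}(\sigma)$, and $\sigma$ has the same law as $\mathrm{rot}(\sigma)$.*
- *Otherwise, for every random legal move, one of these two pairs of laws is at distance at least $\eta_0=2^{-\mathrm{poly}}$.*

*Proof.* View the deciding machine as a cellular automaton on a cycle of $2^m$ cells, run for $2^m$ steps, with $m$ polynomial. It accepts exactly when cell 0 ends with a symbol $\mathrm{acc}$. Identify the symbols with elements of a field $\mathbb F$ of characteristic two, with the blank as 0. The local rule extends to a three-variable polynomial $\Gamma$ of constant degree. Incrementing and decrementing an address extend to polynomial maps $z\mapsto z^+,z^-$ on $\mathbb F^m$ of degree at most $m$.

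Let $\phi_0$ be the multilinear extension of the initial tape. Only polynomially many cells are nonblank, so it can be evaluated in polynomial time. For each step of the automaton, introduce a polynomial

$$\phi_t(z)=\Gamma\big(\phi_{t-1}(z^-),\phi_{t-1}(z),\phi_{t-1}(z^+)\big),$$

followed by one more for each coordinate $i$:

$$\phi_t(z)=(1-z_i)\,\phi_{t-1}(z|_{z_i=0})+z_i\,\phi_{t-1}(z|_{z_i=1}).$$

These $m$ operations restore multilinearity without changing the values on $\{0,1\}^m$ or increasing the total degree. There are $T=(m+1)2^m$ levels after $\phi_0$, all of degree at most $\Delta=O(m^2)$. The input is accepted exactly when $\phi_T(0)=\mathrm{acc}$. Choose $4\Delta T\le|\mathbb F|\le2^{\mathrm{poly}}$.

At every level, $\phi_t(z)$ is computed in polynomial time from $t$, $z$ and the values of $\phi_{t-1}$ at three points, possibly repeated. Let $\gamma_{t,z}:\mathbb F\to\mathbb F^m$ be the curve of degree at most two that visits those points at three fixed distinct parameters.

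A *claim* is a triple $s=(t,z,v)$, and it is *true* if $\phi_t(z)=v$. Put $s_0=(T,0,\mathrm{acc})$. A move is $\sigma=(s,h,\rho)$, where $h$ is a univariate polynomial of degree at most $2\Delta$ and $\rho\in\mathbb F$. Set $\mathrm{cur}(\sigma)=s$.

- If $t\ge1$, the move is legal when the values of $h$ at the three parameters, used in place of those of $\phi_{t-1}$, yield $v$. Set $\mathrm{next}(\sigma)=(t-1,\gamma_{t,z}(\rho),h(\rho))$.
- If $t=0$, the move is legal when $s$ is true. Set $\mathrm{next}(\sigma)=s_0$.

The map $\mathrm{rot}$ advances $\rho$ in a fixed cyclic order on $\mathbb F$. It preserves legality.

If $s_0$ is true, start there, always take $h=\phi_{t-1}\circ\gamma_{t,z}$ (or $h=0$ at level 0), and draw $\rho$ uniformly. All moves are legal, and the process returns to $s_0$ after $T+1$ moves. A uniformly chosen move of this cycle has both required properties.

Now let $s_0$ be false, and suppose both distances are at most $\eta$. Averaging the distribution over all rotations changes it by at most $|\mathbb F|\eta$. Afterwards $\rho$ is uniform given $(s,h)$, and the laws of $\mathrm{cur}$ and $\mathrm{next}$ are within $\eta'=(2|\mathbb F|+1)\eta$.

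Let $p_t$ be the probability that the current claim has level $t$, and $q_t$ the probability that it has level $t$ and is false. Some $p_t$ is at least $1/(T+1)$, and $p_{t-1}\ge p_t-\eta'$. Hence

$$q_T\ge p_0-\eta'\ge\frac1{T+1}-(T+1)\eta'.$$

In a legal move from a false claim, $h$ differs from $\phi_{t-1}\circ\gamma_{t,z}$, so the two agree at no more than $2\Delta$ points. Therefore

$$q_{t-1}\ge\Big(1-\frac1{2T}\Big)q_t-\eta'.$$

Since $q_0=0$, this gives $q_T\le2T\eta'$. Combining the bounds, $\eta'\ge1/((T+1)(3T+1))$. □

**Uniform marginals** In a search game, a guarantee for the evader consists only of lower bounds on probabilities. The next step makes lower bounds enough to enforce the two identities above.

**Lemma 7.** *In polynomial time one can construct a circuit recognizing a set $S\subseteq(\{0,1\}^n)^5$ with the following properties. If the input is accepted, some distribution on $S$ has five uniform marginals. Otherwise every distribution on $S$ has a marginal at distance at least $\eta_1=2^{-\mathrm{poly}}$ from uniform.*

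*Proof.* Encode claims and moves by $n$ bits. Let $S$ contain the *move tuples*

$$\big(\mathrm{cur}(\sigma),\ \mathrm{next}(\sigma),\ \sigma,\ \mathrm{rot}(\sigma),\ 0^n\big)$$

for legal $\sigma$, and all *slack tuples* $(z,z,z',z',z'')$ with $z''\ne0^n$.

For an accepted input, give the move tuples total mass $2^{-n}$, distributed as in Lemma 6. They put at most $2^{-n}$ on any value of any coordinate. They contribute equally to the first two marginals, and equally to the next two. Slack tuples with suitable independent $z,z',z''$ therefore fill all five marginals to uniform.

Conversely, suppose all marginals are within $\eta\le2^{-n-1}$ of uniform. By the fifth marginal, move tuples have mass at least $2^{-n-1}$. Slack tuples cancel in the difference of the first two marginals, and in that of the next two. Conditioned on a move tuple, both distances in Lemma 6 are thus at most $2^{n+2}\eta$. Take $\eta_1=2^{-n-2}\eta_0$. □

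**Patterns** A *pattern game* is given by two layered graphs with labeled edges. Player $x$ chooses a path spelling a word in $\{0,1\}^L$, and $y$ simultaneously chooses one spelling a pattern in $\{0,1,*\}^L$. The payoff is 1 if the word agrees with the pattern at every position not marked $*$, and 0 otherwise.

**Lemma 8.** *In polynomial time one can construct a pattern game in which every pattern fixes exactly $n+2$ positions. Its value is $2^{-n-1}$ if the input is accepted, and at most $2^{-n-1}-2^{-\mathrm{poly}}$ otherwise.*

*Proof.* Write the circuit for $S$ with NAND gates. A word of $x$ consists of:

1. a constant 0, a mask bit $\beta$, and $n$ free bits;
2. five $n$-bit strings giving the circuit's input;
3. for each gate, values for its two input wires and its output wire.

Every bit in parts 2 and 3 is written XORed with $\beta$. Each unmasked triple must obey its gate, and the last gate must output 1. A graph of constant width enforces this by remembering $\beta$ and the current triple. It does not force different occurrences of a wire to agree.

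Player $y$ chooses a test, and then one of its $2^{n+1}$ pairwise disjoint patterns.

- A *marginal test* names one of the five strings. Its patterns fix the constant to 0, and fix the mask and that string arbitrarily.
- A *wire test* names two positions carrying the same wire. Its patterns fix the free bits arbitrarily, and put a common bit at the two positions.

There are five marginal tests and at most $L^2$ wire tests. Her graph remembers only the test and one bit.

If the input is accepted, $x$ draws a tuple as in Lemma 7, writes the true wire values, and draws the mask and free bits uniformly and independently. Every pattern is matched with probability $2^{-n-1}$. No policy guarantees more, since the patterns of a test are disjoint.

Suppose instead that the input is rejected and $x$ guarantees $(1-\eta)2^{-n-1}$, with $L^2\eta<1$. Summing over the patterns of a wire test shows that its two positions agree with probability at least $1-\eta$. By the marginal tests, each unmasked string takes each value with probability at least $(1-\eta)2^{-n}$, so its law is within $2\eta$ of uniform.

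Condition on all occurrences of all wires agreeing. This changes the distribution by at most $2L^2\eta$ and puts the tuple in $S$. Lemma 7 gives $\eta\ge\eta_1/(2L^2+2)$. □

We can now prove the classification.

**Theorem 9.** *Let $W$ be any finite channel with rational probabilities. Then $\mathrm{Value}(W)$ is solvable in polynomial time if $W$ is local, PSPACE-complete if $W$ is public, and EXP-complete if $W$ is nonproduct. Both lower bounds hold for deterministic MDPs.*

*Proof.* Lemmas 4 and 5 give the first two cases. Any coupled game unfolds into a perfect-recall game tree of exponential size, so linear programming solves it in exponential time.

Let $W$ be nonproduct, and take the game of Lemma 8. Turn its graphs into scripts by replacing each letter with $j$ copies of the corresponding string from Lemma 2. At an extra final stage, pay

$$\big(\kappa^{n+2}\kappa_*^{L-n-2}\big)^{-j}$$

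if both players are alive. A matching word and pattern now have expected payoff 1. A pair with $i\ge1$ disagreements has expected payoff $\lambda^{ij}$. The values of the two games therefore differ by at most $\lambda^j$. A polynomial $j$ makes this less than a quarter of the gap in Lemma 8. □

## Modeling Capture

The search game has no payoff table, so its hardness does not follow directly from Theorem 9. It does follow from Lemma 8.

**Theorem 10.** *Given a search game, with a separate edge set for each player, and a rational $q$ in binary, deciding whether the value is at least $q$ is EXP-complete. In particular, for some $c>0$, no algorithm decides this in time $O(2^{N^c})$ on inputs of length $N$.*

*Proof.* For membership, write out the payoff matrix and solve it.

For hardness, take the pattern game of Lemma 8. Say that an edge of $x$ and an edge of $y$ *conflict* if they are at the same position and carry opposite bits. At each position, insert one new layer for each conflicting pair, and subdivide all edges at that position so that they pass through these layers. In the layer belonging to a pair, identify the two vertices that lie on its edges.

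Each player's own graph is a subdivision of the original, so the available paths are unchanged. Two paths share a vertex exactly when the word fails to match the pattern. Thus the two games have the same payoff matrix, and we take $q=2^{-n-1}$. The last statement follows from the time hierarchy theorem. □

CEFGs owe their efficiency to a compact representation of optimal policies. For search games such representations are unlikely even to exist.

**Corollary 11.** *Unless PSPACE = EXP, there is no polynomial $p$ such that, for every $k$, every search game of size $N$ has a $2^{-k}$-optimal evader strategy sampled by a circuit of size $p(N,k)$.*

*Proof.* In polynomial space we can enumerate all circuits of that size that output valid paths. We can compute each one's guarantee by enumerating its random inputs and the pursuer's paths. This would approximate the value well enough to resolve the gap in Lemma 8. □

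## Constant Accuracy

The gaps above are exponentially small. Some such restriction is to be expected in a theorem about all channels. For example, inverse-polynomial approximation of the search game lies within the polynomial hierarchy, by the general result of Fortnow et al. (2008). For channels that let the players keep communicating, the restriction can be removed.

Call $W$ *two-way* if it never stops the game and each player can influence the other's output. For $x$, this means that the law of $d$ differs between inputs $(a,b)$ and $(a',b)$ for some $a,a',b$.

A *referee* is a straight-line program on one-bit registers hidden from both players. An instruction can apply NOT, XOR or AND, toss a fair coin, read a bit from a specified player, or show a register to a specified player. A final register names the winner. For inputs of length $N$, the referee is *small* if it has polynomial length and $O(\log N)$ registers.

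We use the theorem of Feige & Kilian (1997). For every language in EXP, there is a probabilistic polynomial-time referee with private coins and a private line to each of two competing players. The player who is right about membership has a randomized strategy that wins with probability at least $2/3$ against every opponent. Sequential repetition raises this to 0.99. To save space, we make the players store the referee's memory, an idea from space-bounded proof systems (Condon 1991; Feige & Shamir 1992).

**Lemma 12.** *For every language in EXP, one can construct from an input, in polynomial time, a small referee under which the player who is right can win with probability at least 0.98.*

*Proof.* Write the referee above as a straight-line program with $R=\mathrm{poly}$ registers, numbered so that operands precede results. Its memory is kept as the XOR of two $R$-bit shares, one told to each player. Both shares are initially zero. For each share $s$, the new referee keeps only a secret random point $\theta$ and the fingerprint $\sum_i s_i\theta^i$, in a binary field of size between $100R$ and $200R$.

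Each original instruction takes one pass through the registers. At each register, the new referee asks for both share bits and XORs them. It retains, replaces or shows the result as the instruction requires, and then sends out fresh random shares. Meanwhile it fingerprints the returned strings at the old points, and the new shares at fresh points. The first player whose returned string fails the comparison loses. If neither ever fails, the original verdict stands. All this takes $O(\log N)$ registers.

Let the player who is right follow the original winning strategy and return all shares faithfully. That player never fails a comparison. The opponent's shares are uniform bits independent of the simulated play, so until her first false return she is playing the original game with extra private coins. That return is independent of the secret point, and escapes detection with probability at most $R/(100R)$. She therefore wins with probability at most 0.02. □

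A coupled game has no referee: every state variable is known to one of the players. However, a nonproduct channel lets the two MDPs run a referee jointly. We use the protocol of Goldreich, Micali, & Wigderson (1987), with preprocessing in the style of Beaver (1991).

**Theorem 13.** *Let $W$ be two-way, and consider coupled games whose only payoff is 0 or 1 at the last stage. Distinguishing value at least 0.9 from value at most 0.1 is PSPACE-complete if $W$ is public, and EXP-complete if $W$ is nonproduct.*

*Proof.* The upper bounds follow from Theorem 9. In the constructions below, each MDP stores $O(\log N)$ bits and so has polynomial size. A player has a choice only when the referee reads a bit from that player. All other steps are forced, and private coins are supplied by the MDP transitions. When the channel is not needed, both MDPs enter fixed inputs.

*Sending a bit.* The sender repeats one of two distinguishable inputs $O(\log N)$ times, while the receiver counts a suitable output. The error probability can be made any inverse polynomial.

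*Public channels.* Every language in PSPACE has a polynomial-time public-coin interactive proof with error at most 0.01 (Shamir 1992). Its verifier's memory need not be hidden, so apply the construction of Lemma 12 with $x$ holding the entire memory. The resulting small referee talks only to $x$. Run it inside the MDP of $y$, who has no choices, with total transmission error at most 0.01. This proves PSPACE-hardness.

From now on, $W$ is nonproduct.

*Correlated bits.* In one trial, the MDP of $x$ draws a uniform word $(m_0,m_1)$. The MDP of $y$ draws uniform bits $(\beta,\delta)$ and forms the pattern with $\delta$ at position $\beta$ and $*$ at the other position. They spell these with $j$ copies of the strings from Lemma 2. Instead of dying on an unscripted output, each records it, and at the end they tell each other whether one occurred.

The trial succeeds if none did. This has probability $(\kappa\kappa_*)^j$ when $m_\beta=\delta$, and $\lambda^j$ times that otherwise. With $j=O(\log N)$, we can make $\lambda^j$ any inverse polynomial while success remains inverse-polynomially likely. Run polynomially many trials and keep the first success.

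Put $\alpha=m_0\oplus m_1$ and $\gamma=m_0$. Up to an inverse-polynomial error of our choice, $x$ now holds $(\alpha,\gamma)$ and $y$ holds $(\beta,\delta)$, uniformly distributed subject to

$$\gamma\oplus\delta=\alpha\beta.$$

The scripted outputs in the kept trial are determined by each player's own bits. The discarded trials are independent of the kept sample.

*Running the referee.* Store each register of the referee from Lemma 12 as the XOR of one bit in each MDP. NOT and XOR are computed locally. For a coin, both MDPs toss one. A bit read from a player becomes that player's share, with 0 as the other share. To show a register to a player, the other MDP sends its share.

An AND requires two local products and two products of the form $pq$, where $x$ holds $p$ and $y$ holds $q$. For each of the latter, take fresh correlated bits and exchange $p\oplus\alpha$ and $q\oplus\beta$. Then

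$$\alpha(q\oplus\beta)\oplus\gamma\qquad\text{and}\qquad(p\oplus\alpha)q\oplus\delta$$

can be computed by $x$ and $y$ respectively, and their XOR is $pq$. The final payoff is the XOR of the two shares of the verdict.

*The value is preserved.* Consider the ideal version in which all transmissions are decoded correctly and all correlated bits have exactly the stated law. We can choose the parameters so that, under any policies, the real and ideal games can be coupled to agree with probability at least 0.99.

In the ideal game, let the player who is right use the strategy from Lemma 12, ignoring everything but the referee's messages. By symmetry, suppose this is $x$. The additional observations of $y$ are of four kinds:

- During a product, she sees $(\beta,\delta,p\oplus\alpha)$, which is uniform given the entire past.
- During a coin toss, she sees a uniform share that is independent of the coin's value.
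- When shown a register, she receives a bit determined by its value and her own share.
- She sees discarded trials, idle outputs and transmission noise, whose law depends only on transmitted bits that she knows.

She could generate all of these herself while playing against the actual referee. Hence $x$ wins with probability at least 0.98 in the ideal game, and at least 0.97 in the real one. □

## Conclusion and Future Directions

We have determined the complexity of high-precision solution for every finite channel between two privately controlled MDPs. Unless P = PSPACE, the channels that can be used at every stage at polynomial cost are exactly the rank-one channels, for which sequence weights already give a small CG. Product-form transitions with a public outcome keep the problem within polynomial space. Every other interaction makes it EXP-complete, even capture with no observations at all.

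Three questions remain open. We have not classified constant-accuracy approximation for channels that are not two-way. For public channels, our polynomial-space algorithm does not decide exact equality with a threshold. Finally, Theorem 10 gives the players different edge sets, and we do not know whether it holds when they move on the same graph.
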